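# Sampling inequalities for Gaussian and inverse multiquadric kernels: exact exponents on balls and weak rates for spectral regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling inequalities give weak error estimates for spectral regularization without source conditions. For Gaussian and inverse multiquadric kernels, the available inequalities have unspecified constants in their exponents, and the fastest ones multiply the data error by $e^{c'/h}$, where $h$ is the fill distance. We determine the optimal inequalities for these kernels on a Euclidean ball, at every point and every level of data error, up to powers of $h$. The exponents are explicit and independent of the dimension. For example, the worst interpolation error for the kernel $e^{-|x-x'|^2/2}$ on a ball of radius $r$, over all point sets of fill distance at most $h$, is $(4rh/e)^{r/(2h)}$ up to powers of $h$. For this kernel we also find the exact leading constant on cubes. For both kernels, on every compact domain with an interior cone condition, we find the order of the exponent of noise amplification. Spectral regularization attains the resulting weak rates, and on the worst point sets no method improves them.

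## 1 Introduction

In a semi-discrete inverse problem, an element $f$ of a Hilbert space has to be recovered from finitely many noisy values of $g=Af$. Rates of convergence in norm require a source condition [2]. Guastavino, Santin, Marchetti and Benvenuto [1] observed that this requirement disappears when the error is measured against suitable test functions. The range of $A$ is a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, and a sampling inequality in $\mathcal H_K$ bounds the weak error in terms of the fill distance. For kernels of Sobolev type, sharp orders are known for linear functionals of the Tikhonov estimator [3] and for interpolation [4].

Severely ill-posed problems, such as the Gaussian deconvolution considered in [1], lead to analytic kernels. For these, [1] relies on inequalities that go back to Madych and Nelson [5] and were developed in [6, 7]. If $\mathcal X$ is a cube and $X\subset\mathcal X$ has fill distance at most $h$, with $h$ small, then

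$$
\|g\|_{L_\infty(\mathcal X)}\le e^{c'/h}\max_{X}|g|+\|g\|_K\cdot
\begin{cases}h^{c/h}&\text{for the Gaussian,}\\ e^{-c/h}&\text{for inverse multiquadrics.}\end{cases}
\tag{1}
$$

The constants $c$ and $c'$ are the rates of convergence and of noise amplification. To our knowledge, their optimal values have not been found in any dimension $d\ge2$. The factor $e^{c'/h}$ can be removed by replacing $1/h$ with $1/\sqrt h$ in the other exponent [6], or by oversampling near the boundary [8]. This leaves the following question.

> *What accuracy does a fill distance $h$ guarantee for an analytic kernel at a given noise level, and does spectral regularization attain it?*

We answer it for both kernels in (1), up to powers of $h$. The contributions are these.

1. On a ball we find the optimal pointwise sampling inequality for every level of data error (Theorem 1). This determines the admissible pairs $(c,c')$ in (1), up to the boundary of that set. For the Gaussian it also gives the optimal $c$ on cubes.
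2. We find the exact exponential growth of multivariate polynomials that are bounded on a scattered subset of a ball (Theorem 2).
3. On domains with an interior cone condition we find the amplification exponent up to a constant factor (Theorem 3).
4. We deduce matching upper and lower weak error bounds for the two classes of test functions of [1] (Theorem 4).

The closest sharp results are univariate. Coppersmith and Rivlin [9] and Rakhmanov [10, 11] studied polynomials bounded on equispaced points, and Platte, Trefethen and Kuijlaars [12] deduced from [9] that fast approximation from such points must be unstable. Univariate interpolation with analytic kernels is analyzed in [13, 14, 15]. Scattered points in $\mathbb R^d$ need not contain three collinear points, so these results cannot be applied line by line.

Our proof builds on three known ideas. The first is Beurling's sampling theorem for band-limited functions [16], with the proof by restriction to a line given by Olevskii and Ulanovskii [17]. The second comes from the polynomial plank theorem of Glazyrin, Karasev and Polyanskii [18]: a radial multiplier vanishing on equally spaced spheres forces a maximum into a ball. The third is Rakhmanov's constrained equilibrium measure [10]. We prove a local form of Beurling's theorem that applies to functions which are not band-limited. We then take as multiplier a cosine divided by a univariate extremal function, so that one function yields both the upper and the lower bound.

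Section 2 fixes the setting, Section 3 states the results, and Section 4 applies them to two inverse problems. The proofs occupy Sections 5–7, and Section 8 concludes.

## 2 Mathematical setup

We write $|\cdot|$ for the Euclidean norm on $\mathbb C^d$, $z\cdot z=\sum_j z_j^2$, and $B_r=\{x\in\mathbb R^d:|x|\le r\}$. The domain $\mathcal X\subset\mathbb R^d$, $d\ge1$, is compact with non-empty interior.

### 2.1 Semi-discrete inverse problems and spectral regularization

Let $\mathcal H_1$ be a real Hilbert space and let $\phi_x\in\mathcal H_1$ for $x\in\mathbb R^d$. Put

$$(Af)(x)=\langle f,\phi_x\rangle,\qquad K(x,x')=\langle\phi_x,\phi_{x'}\rangle .$$

Then $A$ maps the unit ball of $\mathcal H_1$ onto the unit ball of $\mathcal H_K$. The adjoint $A^*$ refers to $A$ as an operator into $L_2(\mathcal X)$.

For $X=\{x_1,\dots,x_n\}\subset\mathcal X$ let $A_nf=((Af)(x_i))_{i=1}^n$. The data and the regularized solution are

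$$y=A_nf+\nu\,\mathsf z,\qquad \hat f_\lambda=s_\lambda(A_n^*A_n)A_n^*y,$$

where $\mathsf z$ is a standard Gaussian vector. We use the unnormalized inner product on $\mathbb R^n$. On the spectrum of $A_n^*A_n$ the filter is assumed to satisfy

$$|ts_\lambda(t)|\le C_s,\qquad |\lambda s_\lambda(t)|\le C_s,\qquad \sqrt t\,|1-ts_\lambda(t)|\le C_s\sqrt\lambda. \tag{2}$$

These are the usual conditions for qualification at least $1/2$.

### 2.2 Two classes of analytic kernels

**Case (G).** Here $K(x,x')=e^{-|x-x'|^2/2}$. Other widths follow by rescaling. The space $\mathcal H_K$ consists of the entire functions $g$, real on $\mathbb R^d$, with

$$\|g\|_K^2=\pi^{-d}\int_{\mathbb C^d}|e^{z\cdot z/2}g(z)|^2e^{-|z|^2}dz<\infty \tag{3}$$

(see [21]). The pointwise bound in the Fock space gives

$$|e^{z\cdot z/2}g(z)|\le e^{|z|^2/2}\|g\|_K,\quad\text{equivalently}\quad |g(z)|\le e^{|\operatorname{Im}z|^2}\|g\|_K. \tag{4}$$

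**Case (IMQ).** Here $K(x,x')=\int e^{i\xi\cdot(x-x')}\widehat K(\xi)\,d\xi$ with $\widehat K$ even and integrable. For some $a,c,C>0$ we require

$$\widehat K(\xi)\ge c(1+|\xi|)^{-C}e^{-2a|\xi|}\ \text{ for all }\xi,\qquad \widehat K(\xi)\le C|\xi|^Ce^{-2a|\xi|}\ \text{ for }|\xi|\ge1 .$$

This includes the inverse multiquadrics $(4a^2+|x-x'|^2)^{-p}$, $p>0$. The space $\mathcal H_K$ consists of the real functions $g(x)=\int e^{i\xi\cdot x}\widehat g(\xi)\,d\xi$ with $\|g\|_K^2=\int|\widehat g|^2/\widehat K<\infty$ (see [20]). By the Cauchy–Schwarz inequality, $g$ is holomorphic for $|\operatorname{Im}z|<a$ and

$$|g(z)|\le C\big(1+(a-|\operatorname{Im}z|)^{-C}\big)\|g\|_K. \tag{5}$$

### 2.3 Sampling inequalities and the worst-case error

Let $h_{X,\mathcal X}=\max_{x\in\mathcal X}\operatorname{dist}(x,X)$ be the fill distance, and let $\|g\|_X=\max_X|g|$. Finding the best sampling inequalities amounts to computing

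$$\omega(x;h,\varepsilon)=\sup\big\{|g(x)|:\ X\subset\mathcal X\text{ finite},\ h_{X,\mathcal X}\le h,\ \|g\|_K\le1,\ \|g\|_X\le\varepsilon\big\}$$

and $\omega(h,\varepsilon)=\sup_{x\in\mathcal X}\omega(x;h,\varepsilon)$. In particular, $\omega(h,0)$ is the worst uniform error of kernel interpolation on the unit ball of $\mathcal H_K$.

**Notation.** We write $U\lessapprox V$ if $U\le h^{-C}V$ for all $0<h\le h_0$, and $U\approx V$ if also $V\lessapprox U$. The constants $c,C>0$ and $h_0<1$ may change from line to line. They depend only on the dimension, the kernel, the domain, the fixed radii and $C_s$.

## 3 Main results

### 3.1 Sampling inequalities on a ball

Fix $r>0$. Let $S(t)=t$ in case (G) and $S(t)=\sinh\frac{\pi t}{2a}$ in case (IMQ). For $b\in[0,r]$ and $t\ge b$ define

$$q_b(t)=\sqrt{S(t)^2-S(b)^2},\qquad J_b(t)=\frac12\int_b^t\log\left|\frac{q_b(u)+q_b(r)}{q_b(u)-q_b(r)}\right|du,$$

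and put $J_b(t)=0$ for $0\le t\le b$. The function $J_b$ is non-decreasing. With $\theta=\sqrt{1-b^2/r^2}$, set

$$
\varepsilon_b(h)=\begin{cases}
\left[\left(\dfrac{rh}{4e\theta}\right)^{\theta}\dfrac{(1+\theta)^{1+\theta}}{(1-\theta)^{1-\theta}}\right]^{r/(2h)}&\text{in case (G)},\\[3mm]
e^{-J_b(\infty)/h}&\text{in case (IMQ)},
\end{cases}\tag{6}
$$

extended by continuity to $\theta=0,1$. In case (G) we shall see that

$$J_b(r)=\frac r2\big[(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\big]. \tag{7}$$

None of these quantities depends on $d$.

**Theorem 1.** *Assume (G) or (IMQ), and let $r_1\ge r$. The following statements hold uniformly in $b\in[0,r]$ and $x\in B_{r_1}$.*

*(i) If every point of $B_r$ lies within distance $h$ of the finite set $X\subset\mathbb R^d$, then for all $g\in\mathcal H_K$*

$$|g(x)|\lessapprox e^{J_b(|x|)/h}\big(\|g\|_X+\varepsilon_b(h)\|g\|_K\big).$$

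*(ii) There are a set $X\subset B_r$ with $h_{X,B_r}\le h$ and $\#X\le Ch^{-2d}$, and a function $g$ with $\|g\|_K\le1$ and $\|g\|_X\le\varepsilon_b(h)$, such that*

$$|g(x')|\gtrapprox\varepsilon_b(h)\,e^{J_b(|x|)/h}\qquad\text{whenever }|x'-x|\le h^3 .$$

*If $b=0$, then $g$ vanishes on $X$.*

The map $b\mapsto\varepsilon_b(h)$ is continuous and $\varepsilon_r(h)=1$. For $0\le\varepsilon\le1$, define $b(h,\varepsilon)=0$ if $\varepsilon\le\varepsilon_0(h)$. Otherwise let $b(h,\varepsilon)$ be any solution of $\varepsilon_b(h)=\varepsilon$. For $\mathcal X=B_r$, Theorem 1 then says that

$$\omega(x;h,\varepsilon)\approx\max\{\varepsilon,\varepsilon_0(h)\}\;e^{J_b(|x|)/h},\qquad b=b(h,\varepsilon). \tag{8}$$

Thus data errors are amplified at most polynomially in $B_b$, and by the factor $e^{J_b(|x|)/h}$ in the surrounding shell. At the level $\varepsilon_0(h)$ the shell fills the ball, and more accurate data bring no further gain.

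**Corollary 1.** *Let $\mathcal X=B_r$. Then*

$$\omega(h,0)\approx\Big(\frac{4rh}{e}\Big)^{r/(2h)}\ \text{ in case (G)},\qquad
\omega(h,0)\approx\exp\Big(-\frac1{2h}\int_0^{2r}\log\coth\frac{\pi u}{4a}\,du\Big)\ \text{ in case (IMQ)}.$$

*Put $c_b'=J_b(r)$. Put $c_b=r\theta/2$ in case (G) and $c_b=J_b(\infty)-J_b(r)$ in case (IMQ). Inequality (1) holds for all small $h$ if $c<c_b$ and $c'>c_b'$ for some $b$. It fails if $c>c_b$ and $c'<c_b'$ for some $b$, and it fails for every $c'$ if $c>c_0$.*

For the Gaussian, the leading term is the same on many other domains.

**Corollary 2.** *Assume (G). Let $B_r\subset\mathcal X\subset[-r,r]\times\mathbb R^{d-1}$, and suppose that a non-zero polynomial vanishes on $\partial\mathcal X$. Then*

$$\log\omega(h,0)=\frac{r}{2h}\log h+O(1/h),$$

*and the supremum of the constants $c$ for which (1) holds with some $c'$ is $r/2$. This applies to the cube $[-r,r]^d$ in every dimension.*

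The proof of (1) in [5, 6] rests on a bound for polynomials on scattered points. On a ball, our method gives the sharp form of that bound.

**Theorem 2.** *Let $k$ be an integer with $2\le k\le 1/h-4$. For $x\in B_1$, let $\Lambda(x)$ be the least number such that $|P(x)|\le\Lambda(x)\|P\|_X$ for all real polynomials $P$ of total degree at most $k$ and all finite $X\subset B_1$ with $h_{X,B_1}\le h$. Then, uniformly in $k$ and $x$,*

$$\Lambda(x)\approx e^{J_b(|x|)/h},$$

*where $J_b$ is taken from case (G) with $r=1$ and $b=\sqrt{1-k^2h^2}$. In particular,*

$$\sup_{B_1}\Lambda\approx\big[(1+kh)^{1+kh}(1-kh)^{1-kh}\big]^{1/(2h)} .$$

**Remark 1.** The sets in Theorem 1(ii) need not be quasi-uniform. Given $\eta\in(0,1)$, apply the theorem with $(1-\eta)h$ and keep a maximal $\eta h$-separated subset of $X$. This subset is quasi-uniform, has fill distance at most $h$, and admits the same $g$. So quasi-uniformity does not improve the exponents, unless they are allowed to depend on the mesh ratio.

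### 3.2 Domains with a cone condition

For real $k\ge1$ put $\kappa_k=k^{-k}$ in case (G) and $\kappa_k=e^{-k}$ in case (IMQ).

**Theorem 3.** *Assume (G) or (IMQ), and let $\mathcal X$ satisfy an interior cone condition. There are $c,C>0$ such that the following statements hold uniformly in $1\le k\le c/h$.*

*(i) If $h_{X,\mathcal X}\le h$ and $g\in\mathcal H_K$, then*

$$\|g\|_{L_\infty(\mathcal X)}\lessapprox e^{Chk^2}\big(\|g\|_X+\kappa_k\|g\|_K\big).$$

*(ii) There are an $h/2$-separated set $X\subset\mathcal X$ with $h_{X,\mathcal X}\le h$, and a function $g$ with $\|g\|_K\le1$ and $\|g\|_X\le\kappa_k$, such that $\|g\|_{L_2(\mathcal X)}\gtrapprox e^{chk^2}\kappa_k$.*

Up to powers of $h$, the two types of inequality in [6] correspond to $k$ of order $h^{-1/2}$ and $h^{-1}$.

### 3.3 Weak error estimates for inverse problems

The test functions of [1] have the form $\psi=\int_{\mathcal X}\phi_x\,d\alpha(x)$, where the signed measure $\alpha$ is atomic or has a density in $L_2$. The corresponding unit balls are

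$$\Psi_1=\Big\{\sum_i\alpha_i\phi_{t_i}:\ t_i\in\mathcal X,\ \sum_i|\alpha_i|\le1\Big\},\qquad \Psi_2=\{A^*w:\ \|w\|_{L_2(\mathcal X)}\le1\}.$$

For an arbitrary estimator $\hat f$, define

$$\operatorname{err}(\hat f,\psi)=\sup_{\|f\|\le1}\mathbb E\,|\langle\psi,\hat f-f\rangle| .$$

No source condition is imposed on $f$.

**Theorem 4.** *Assume (G) or (IMQ), assume (2), and let $0<\nu\le1$ and $\lambda=\nu^2$.*

*(i) Let $\mathcal X=B_r$ and $b=b(h,\nu)$. If $h_{X,\mathcal X}\le h$, then for every finite signed measure $\alpha$ and $\psi=\int_{\mathcal X}\phi_x\,d\alpha(x)$,*

$$\operatorname{err}(\hat f_\lambda,\psi)\lessapprox\max\{\nu,\varepsilon_0(h)\}\int_{\mathcal X}e^{J_b(|x|)/h}\,d|\alpha|(x).$$

*(ii) In the same setting there is a set $X$ with $h_{X,\mathcal X}\le h$ such that every estimator satisfies*

$$\sup_{\psi\in\Psi_j}\operatorname{err}(\hat f,\psi)\gtrapprox\max\{\nu,\varepsilon_0(h)\}\,e^{J_b(r)/h},\qquad j=1,2 .$$

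*(iii) In the setting of Theorem 3, let $\nu=\kappa_k$ and $j\in\{1,2\}$. Then $\sup_{\Psi_j}\operatorname{err}(\hat f_\lambda,\psi)\lessapprox\nu e^{Chk^2}$ whenever $h_{X,\mathcal X}\le h$. On the quasi-uniform sets of Theorem 3(ii), every estimator satisfies $\sup_{\Psi_j}\operatorname{err}(\hat f,\psi)\gtrapprox\nu e^{chk^2}$.*

Since powers of $h$ are ignored, Theorem 4 is informative when $\log(1/\nu)$ is large compared with $\log(1/h)$. For larger noise, one can use the embeddings of $\mathcal H_K$ into Sobolev spaces and the corresponding sampling inequalities.

## 4 Applications

### 4.1 Gaussian deconvolution

Let $\mathcal H_1=L_2(\mathbb R^d)$ and $\phi_x(t)=(2/\pi)^{d/4}e^{-|x-t|^2}$. This gives case (G). Take $\mathcal X=B_r$ and $\nu=h^{\vartheta r/(2h)}$ with fixed $\vartheta>0$. By (6),

$$\tfrac{2h}r\log\varepsilon_b(h)=\theta\log h+O(1)$$

uniformly in $b$. If $\vartheta<1$, it follows that $\theta\to\vartheta$ for $b=b(h,\nu)$. The optimal weak error over $\Psi_1$ or $\Psi_2$, for the worst point sets, is then

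$$\nu\,\big[(1+\vartheta)^{1+\vartheta}(1-\vartheta)^{1-\vartheta}\big]^{(r+o(1))/(2h)} .$$

If $\alpha$ is supported in a fixed ball $B_{r'}$ with $r'<r\sqrt{1-\vartheta^2}$, the error is $\lessapprox\nu\,|\alpha|(\mathcal X)$. If $\vartheta>1$, the optimal error saturates at $(4rh/e)^{r/(2h)}$, up to powers of $h$.

### 4.2 Downward continuation

Let $Af$ be the harmonic extension of $f\in L_2(\mathbb R^d)$ to height $a$. Then $K$ is the Poisson kernel at height $2a$, which is an inverse multiquadric. Take $\mathcal X=B_r$ and $\nu\le\varepsilon_0(h)$. The worst weak error for the test function $\phi_x$, $x\in B_r$, is

$$\approx\exp\Big(-\frac1{2h}\int_{-r}^r\log\coth\frac{\pi\big||x|-u\big|}{4a}\,du\Big).$$

As $r\to\infty$, the coefficient of $-1/h$ tends to $\pi a/2$ at the centre and to $\pi a/4$ on the boundary. On a large survey area, half of the guaranteed digits are therefore lost at the edge.

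## 5 Proof of the sampling inequalities

### 5.1 A local form of Beurling's theorem

In the next lemma, $\|\cdot\|$ is the Euclidean norm or the $\ell_1$ norm on $\mathbb R^d$. Distances to sets are Euclidean.

**Lemma 1.** *Let $\tau\ge2$, $\delta=\pi/(2\tau)$, $R\ge1$ and $B>0$. Let $D\subset\mathbb C^d$ be closed, convex and invariant under conjugation, with $\|\operatorname{Im}z\|\le R$ on $D$. Let $F$ be bounded and holomorphic near $\{z:\operatorname{dist}(z,D)\le2\delta\}$, and real at real points. Suppose that*

*(a) $|F(z)|\le Be^{\tau\|\operatorname{Im}z\|}$ whenever $\operatorname{dist}(z,\partial D)\le2\delta$;*

*(b) for every real $x\in D$ there is a real $x'$ with $\|x-x'\|\le\delta$ and $|F(x')|\le B$.*

*Then $M:=\sup_{D\cap\mathbb R^d}|F|\le\max\{1000,\tau R\}\,B$.*

*Proof.* Assume $M>1000B$, and put $\tau'=\tau-1/R\ge\tau/2$. Take a real $x\in D$ with $|F(x)|>M/2$. By (a), $\operatorname{dist}(x,\partial D)>2\delta$. Write the point in (b) as $x'=x+t\mathbf e$ with $\|\mathbf e\|=1$ and $0<t\le\delta$. Define

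$$\varphi(\zeta)=\pm F(x+\zeta\mathbf e)/M,\qquad D'=\{\zeta\in\mathbb C:x+\zeta\mathbf e\in D\},$$

with the sign chosen so that $\varphi(0)>0$. Since $|\mathbf e|\le1$, the segment $[0,t]$ is interior to $D'$. Also $|\operatorname{Im}\zeta|\le R$ on $D'$, and $|\varphi(\zeta)|\le10^{-3}e^{\tau|\operatorname{Im}\zeta|}$ within distance $2\delta$ of $\partial D'$.

Let $\Gamma(w)=|\operatorname{Im}\arccos w|$ be the Green function of $\mathbb C\setminus[-1,1]$. It is continuous and subharmonic on $\mathbb C$, vanishes on $[-1,1]$, and satisfies $\sinh\Gamma(w)\le|w|$. We claim that

$$\Gamma(\varphi(u+i\eta))\le\tau'\eta\qquad\text{for }u+i\eta\in D',\ \eta\ge0. \tag{9}$$

The difference of the two sides is subharmonic and bounded above. By the maximum principle, in its Phragmén–Lindelöf form if $D'$ is unbounded, it suffices to check the finite boundary points. At real points of $D'$ the left side vanishes. Now let $\zeta=u+i\eta\in\partial D'$.

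If $\eta\ge\delta$, then $\tau'\eta\ge\pi/4$, and so $|\varphi(\zeta)|\le10^{-3}e^{1+\tau'\eta}\le\sinh(\tau'\eta)$.

If $0<\eta<\delta$, then $|\varphi|\le10^{-3}e^{3\pi/2}<1/8$ on the disc of radius $2\delta$ about $\zeta$. Cauchy's estimate gives $|(\arccos\varphi)'|\le1/(4\delta)\le\tau'$ on the segment from $u$ to $\zeta$. Since $\arccos\varphi(u)$ is real, (9) follows.

Letting $\eta\downarrow0$ in (9) gives $|(\arccos\varphi)'|\le\tau'$ at all points of $[0,t]$ where $|\varphi|<1$. There are only finitely many other points, so

$$\arccos(B/M)\le\arccos\varphi(t)\le\arccos(|F(x)|/M)+\tau'\delta .$$

Let $|F(x)|\to M$. As $\tau'\delta=\pi/2-\delta/R$, we obtain $B/M\ge\sin(\delta/R)\ge1/(\tau R)$. ∎

### 5.2 A univariate extremal function

Let $\beta(t)=t$ in case (G) and $\beta(t)=\tanh\frac{\pi t}{4a}$ in case (IMQ). Put $Q=q_b(r)$ and

$$
\rho_b(u)=\begin{cases}\dfrac2\pi\arctan\dfrac{Q}{\sqrt{S(b)^2-S(u)^2}},&|u|<b,\\[2mm] 1,&b\le|u|\le r,\\ 0,&|u|>r,\end{cases}
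\qquad v_b(t)=\frac12\int\log|\beta(t-u)|\,\rho_b(u)\,du .
$$

In case (G) this is Rakhmanov's density [10]. Since $0\le\rho_b\le1$, the even function $v_b$ depends continuously on $b$. On bounded sets it is bounded and has modulus of continuity $O(s\log(1/s))$, uniformly in $b$.

Set $N=1$ in case (IMQ). In case (G) set $k_b=r\theta/h$ and $N=(k_b/e)^{k_b/2}$.

**Lemma 2.** *We have*

$$v_b(t)=v_b(0)+J_b(|t|),\qquad\int\rho_b\,S'=2Q,\qquad\varepsilon_b(h)=e^{v_b(0)/h}/N .$$

*In case (G), formula (7) holds.*

*Proof.* On the upper half-plane define

$$W(\zeta)=\log\frac{\sqrt{\zeta^2-S(b)^2}+Q}{\sqrt{\zeta^2-S(b)^2}-Q},$$

with the root in the upper half-plane. The imaginary part of $W$ is bounded, with boundary value $-\pi\rho_b(u)$ at $\zeta=S(u)$. Moreover $W(\zeta)=2Q/\zeta+O(|\zeta|^{-2})$ at infinity. Therefore

$$W(\zeta)=\int\frac{\rho_b(u)S'(u)}{\zeta-S(u)}\,du,$$

because both sides have the same imaginary part and vanish at infinity. This gives $\int\rho_bS'=2Q$.

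In both cases one has the identity

$$\frac{\beta'}{\beta}(t-u)+\frac{\beta'}{\beta}(t+u)=\frac{S'(u)}{S(t)-S(u)}+\frac{S'(u)}{S(t)+S(u)} .$$

The function $v_b$ is locally absolutely continuous, and its derivative is a principal value integral. Since $\rho_b$ is even, the identity gives $v_b'(t)=\frac12\operatorname{Re}W(S(t)+i0)$ almost everywhere. This equals $0$ for $0<t<b$ and $J_b'(t)$ for $t>b$, which proves the first formula.

In case (IMQ), $v_b(\infty)=0$, and hence $v_b(0)=-J_b(\infty)$.

In case (G), $Q=r\theta$. For $0<b<r$, $t>b$ and $q=q_b(t)$, differentiation shows that

$$J_b(t)=\frac t2\log\Big|\frac{q+Q}{q-Q}\Big|-\frac r2\log\Big|\frac{rq+Qt}{rq-Qt}\Big|+Q\log\frac{t+q}{b}.$$

Letting $t\to r$ gives $J_b(r)=r\log\frac br+Q\log\frac{r+Q}b$, which is (7). Letting $t\to\infty$ and using $v_b(t)=Q\log t+o(1)$ gives

$$v_b(0)=r\theta\log\frac r{2e}+\frac r2\big[(1+\theta)\log(1+\theta)-(1-\theta)\log(1-\theta)\big].$$

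Hence $e^{v_b(0)/h}/N$ agrees with (6). The values $b=0,r$ follow by continuity. ∎

We next discretize $\rho_b$. Put $\sigma=\pi/(2h)$. For $\tau\in[\sigma-2,\sigma+2]$ let

$$\delta=\frac{\pi}{2\tau},\qquad t_j=(2j-1)\delta,\qquad\mathcal T=\{t_j:j\in\mathbb Z\},\qquad d\mu=\frac{\rho_b(u)}{2\delta}\,du .$$

Thus $\mathcal T$ is the zero set of $\cos\tau t$. The freedom in $\tau$ is used as follows. Given $t\ge0$, every subinterval of $[\sigma-2,\sigma+2]$ of length one contains a $\tau$ with

$$|\cos\tau t|\ge h/5. \tag{10}$$

For $t\le h/2$ any $\tau$ will do. Otherwise $\tau t$ ranges over an interval of length at least $h/2$.

Define a symmetric set $Z\subset\mathcal T\cap[-r,r]$ as follows. For $j\ge1$, include $\pm t_j$ if $b\le t_j\le r$, or if

$$t_j<b\quad\text{and}\quad\lfloor\mu([0,2j\delta])\rfloor>\lfloor\mu([0,2(j-1)\delta])\rfloor .$$

An interval of length $2\delta$ has $\mu$-measure at most one. Hence $\#(Z\cap[0,u])$ differs from $\mu([0,u])$ by at most $3$ for every $u\ge0$. Put

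$$m=\#Z,\qquad\Pi(\zeta)=\prod_{u\in Z}\beta(\zeta-u).$$

The function $\Pi$ is even and $m\le C/h$. In case (G), Lemma 2 gives $m=k_b+O(1)$, so that $\sqrt{m!}\approx(m/e)^{m/2}\approx N$.

**Lemma 3.** *For $t$ in a fixed bounded interval, uniformly in $b$ and $\tau$,*

$$|\cos\tau t|\,e^{v_b(t)/h}\lessapprox|\Pi(t)|\lessapprox e^{v_b(t)/h}. \tag{11}$$

*This remains true if a bounded number of pairs $\pm u\in\mathcal T\cap[-r,r]$ is added to $Z$ or removed from it.*

*Proof.* Let $\gamma=\log|\beta|$ and $\gamma_\delta(u)=\gamma(\max\{|u|,\delta\})$. On a bounded interval, $\gamma_\delta$ has supremum norm and total variation $O(\log(1/h))$. The distribution functions of $Z$ and $\mu$ differ by $O(1)$. Integration by parts therefore gives

$$\sum_{u\in Z}\gamma_\delta(t-u)=\int\gamma_\delta(t-u)\,d\mu(u)+O(\log(1/h)).$$

Since $\beta$ is increasing and concave on $[0,\infty)$, we have $0\le\gamma_\delta(u)-\gamma(u)\le\log(\delta/|u|)$ for $|u|<\delta$. Replacing $\gamma_\delta$ by $\gamma$ in the integral thus changes it by at most $1$, and the result is $v_b(t)/\delta=v_b(t)/h+O(1)$.

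In the sum, at most one $u$ has $|t-u|<\delta$. The same replacement multiplies the exponential of the sum by a number between $|t-u|/\delta$ and $1$. Finally, $|t-u|/\delta\ge\frac2\pi|\cos\tau t|$. ∎

### 5.3 The radial multiplier

*Proof of Theorem 1(i).* Choose $\tau\in[\sigma-2,\sigma-1]$ satisfying (10) for $t=|x|$. Then $\delta>h$. Remove from $Z$ the pair with modulus greater than $r-\delta$, if there is one. Define

$$H(\zeta)=\frac{\cos\tau\zeta}{\Pi(\zeta)},\qquad G(z)=H\big(\sqrt{z\cdot z}\,\big).$$

The function $H$ is even. It is entire in case (G), and holomorphic and bounded on $|\operatorname{Im}\zeta|\le a$ in case (IMQ). If $\zeta^2=z\cdot z$, then

$$2(\operatorname{Im}\zeta)^2=|z\cdot z|-\operatorname{Re}(z\cdot z)\le2|\operatorname{Im}z|^2 .$$

So $G$ is entire in case (G) and holomorphic for $|\operatorname{Im}z|<a$ in case (IMQ). It is real on $\mathbb R^d$. By (10), (11) and Lemma 2,

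$$\max_{B_{r+1}}|G|\lessapprox e^{-v_b(0)/h},\qquad|G(x)|\gtrapprox e^{-v_b(|x|)/h}. \tag{12}$$

If $|x'|>r$, a point of $\mathcal T$ nearest to $|x'|$ exceeds $r-\delta$, so it is a zero of $H$. Consequently,

$$\text{every real }x'\notin B_r\text{ lies within distance }\delta\text{ of a real zero of }G. \tag{13}$$

*Case (IMQ).* Take $F=gG$ and $D=\{|\operatorname{Im}z|\le a-3\delta\}$. Since $|\Pi|=1$ on $|\operatorname{Im}\zeta|=a$, the maximum principle gives $|H|\le e^{\tau a}$ in the strip, and hence $|G|\le e^{\tau a}$. Within distance $2\delta$ of $\partial D$ we have $a-5\delta\le|\operatorname{Im}z|\le a-\delta$. There, (5) gives

$$|F(z)|\lessapprox N^{-1}\|g\|_K\,e^{\tau|\operatorname{Im}z|}. \tag{14}$$

*Case (G).* The product formula for the cosine gives

$$G(z)=H(0)\prod_{u\in\mathcal T\setminus Z,\ u>0}\Big(1-\frac{z\cdot z}{u^2}\Big).$$

Let $\zeta=|\operatorname{Re}z|+i|\operatorname{Im}z|$, so that $|\zeta|=|z|$. The numbers $\zeta^2$ and $z\cdot z$ have the same real part, and $|\operatorname{Im}(z\cdot z)|\le\operatorname{Im}(\zeta^2)$. Comparing the factors one by one gives $|G(z)|\le|H(\zeta)|$. Since $\Pi(\zeta)=\prod_{u\in Z,\,u>0}(\zeta^2-u^2)$, it follows that

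$$|G(z)|\le e^{\tau|\operatorname{Im}z|}\,(|z|^2-r^2)^{-m/2}\qquad\text{for }|z|>r. \tag{15}$$

Take $F(z)=e^{z\cdot z/2}g(z)G(z)$ and $D=\{|z|^2\le m+r_1^2+1\}$. The radius of $D$ is $O(h^{-1/2})$. So, for small $h$, we have $m<|z|^2-r^2\le m+C$ within distance $2\delta$ of $\partial D$. There, (4) and (15) give $|F(z)|\le C(e/m)^{m/2}\|g\|_Ke^{\tau|\operatorname{Im}z|}$, which is again (14).

*Conclusion in both cases.* By (12), $|F|\lessapprox e^{-v_b(0)/h}\|g\|_X$ on $X\cap B_{r+1}$. Every point of $B_r$ lies within distance $h<\delta$ of this set, and (13) covers all other real points. Lemma 1, with the Euclidean norm and $R=O(h^{-1/2})$, yields

$$|F(x)|\lessapprox e^{-v_b(0)/h}\|g\|_X+N^{-1}\|g\|_K=e^{-v_b(0)/h}\big(\|g\|_X+\varepsilon_b(h)\|g\|_K\big).$$

Divide by $|G(x)|$, and use (12) and Lemma 2. ∎

### 5.4 Domains with a cone condition

*Proof of Theorem 3(i).* Fix $x\in\mathcal X$. The cone at $x$ contains a parallelepiped $T([-1,1]^d)$ with $T(1,\dots,1)=x$. We can take the linear part of the affine map $T$ to be an orthogonal matrix times a fixed invertible matrix $T_0$. After shrinking $T_0$, we may assume $\sqrt d\,\|T_0\|\le1$ in case (G) and $\sqrt d\,\|T_0\|\le a/12$ in case (IMQ). Every point of $[-1,1]^d$ lies within $\ell_1$ distance $h_1=\sqrt d\,\|T_0^{-1}\|h$ of $T^{-1}X$.

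For both kernels, construct $H$ as in Section 5.3 from the data of case (G), with $r=1$, with $h_1$ in place of $h$, with $\theta=4kh_1\le1$, and with (10) at $t=1$. Then $m=4k+O(1)$ and $v_b(0)\le0$. Put $H_0=e^{v_b(0)/h_1}H$. By (11), $|H_0|\lessapprox1$ on $[-2,2]$. From the definition of $H$,

$$|H_0(\zeta)|\le e^{\tau|\operatorname{Im}\zeta|}(|\zeta|-1)^{-m}\qquad\text{for }|\zeta|\ge2 .$$

The maximum principle for $H_0(\zeta)e^{\pm i\tau\zeta}$ on the two half-discs of radius $2$ then gives $|H_0(\zeta)|\lessapprox e^{\tau|\operatorname{Im}\zeta|}$ on $\mathbb C$.

Let $F(z)=g(Tz)\prod_{j=1}^dH_0(z_j)$, and let $D$ be the closed polydisc of radius $L\ge3$. Within distance $2\delta$ of $\partial D$, some coordinate has modulus at least $L-1$ and all have modulus at most $L+1$. There,

$$|F(z)|\lessapprox|g(Tz)|\,(L-2)^{-m}e^{\tau\|\operatorname{Im}z\|_1}.$$

In case (IMQ) take $L=5$. Then $|\operatorname{Im}Tz|\le a/2$, and $|g(Tz)|\le C\|g\|_K$ by (5). In case (G) take $L=2+\sqrt k$. Then $|g(Tz)|\le e^{2k+18}\|g\|_K$ by (4). In both cases $|g(Tz)|(L-2)^{-m}\lessapprox\kappa_k\|g\|_K$.

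On $T^{-1}X$ we have $|F|\lessapprox\|g\|_X$. A real point outside the cube reaches a zero of $F$ after one coordinate is changed by at most $\delta$. Lemma 1 with the $\ell_1$ norm therefore gives

$$|g(x)|\,|H_0(1)|^d\lessapprox\|g\|_X+\kappa_k\|g\|_K .$$

By (7), $J_b(1)\le\theta^2$. Hence $|H_0(1)|\gtrapprox e^{-J_b(1)/h_1}\ge e^{-16h_1k^2}$, which proves the claim. ∎

## 6 Proof of the lower bounds

We now use the set $Z$ as first defined, so that

$$u\in\mathcal T\cap[-r,r],\quad u\notin Z\quad\Longrightarrow\quad|u|<b. \tag{16}$$

### 6.1 Extremal functions and point sets

**Lemma 4.** *Let $\mathbf e\in\mathbb R^d$ be a unit vector, and let $P$ be a real polynomial whose degree and coefficients are bounded independently of $h$. Put*

$$g(x)=N^{-1}P(x)\,e^{-x\cdot x/2}\,\Pi(x\cdot\mathbf e).$$

*Then $\|g\|_K\lessapprox1$. If $x\cdot\mathbf e\in\mathcal T\cap[-r,r]$, then $|g(x)|\lessapprox\varepsilon_b(h)$, and $g(x)=0$ when $b=0$. For $x$ in a fixed bounded set,*

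$$|g(x)|\gtrapprox|P(x)|\,|\cos(\tau\,x\cdot\mathbf e)|\;\varepsilon_b(h)\,e^{J_b(|x\cdot\mathbf e|)/h}. \tag{17}$$

*Proof.* The pointwise statements follow from (11), (16) and Lemma 2.

In case (IMQ), each factor of $\Pi$ has modulus at most $1+Ch$ for $|\operatorname{Im}\zeta|\le a+h$. Since $m\le C/h$, we have $|\Pi|\le C$ there. Shifting the Fourier integral by $-i(a+h)\xi/|\xi|$ gives $|\widehat g(\xi)|\le Ce^{-(a+h)|\xi|}$. Thus

$$\|g\|_K^2\le C\int(1+|\xi|)^Ce^{-2h|\xi|}\,d\xi\lessapprox1 .$$

In case (G), $|\Pi(z\cdot\mathbf e)|^2\le(|z|^2+r^2)^m$. With $p=\deg P$, formula (3) in polar coordinates gives

$$N^2\|g\|_K^2\le C\int_0^\infty(u+r^2)^{m+p+d-1}e^{-u}\,du\le Ce^{r^2}(m+p+d-1)!\lessapprox N^2. \qquad∎$$

*Proof of Theorem 1(ii).* Write $x=|x|\mathbf e$. Choose $\tau\in[\sigma+1,\sigma+2]$ satisfying (10) for $t=|x|$. Then $\delta\le h-h^2/2$ for small $h$. Choose $\varrho\in\{r,\ r-h^2/8\}$ with $|\varrho-|x||\ge h^2/16$, and let

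$$\Sigma=\partial B_\varrho\cup\{x'\in B_\varrho:\ x'\cdot\mathbf e\in\mathcal T\}.$$

From any point of $B_\varrho$, move parallel to $\mathbf e$ towards the nearest hyperplane $x'\cdot\mathbf e\in\mathcal T$. Within distance $\delta$ one reaches either that hyperplane or $\partial B_\varrho$, and hence $\Sigma$. Let $X$ be a maximal $h^2/8$-separated subset of $\Sigma$. Then $\#X\le Ch^{-2d}$ and $h_{X,B_r}\le\delta+h^2/4\le h$.

Apply Lemma 4 with $P(x')=\varrho^2-|x'|^2$. We get $\|g\|_K\lessapprox1$ and $\|g\|_X\lessapprox\varepsilon_b(h)$, with $g|_X=0$ if $b=0$. For $|x'-x|\le h^3$ we have

$$|P(x')|\ge ch^2,\qquad|\cos(\tau\,x'\cdot\mathbf e)|\ge h/10,\qquad J_b(|x'\cdot\mathbf e|)=J_b(|x|)+O(h).$$

So (17) gives the lower bound. Multiplying $g$ by a fixed power of $h$ gives the stated normalization. ∎

*Proof of Corollary 1.* By (8), $\omega(h,0)\approx\varepsilon_0(h)e^{J_0(r)/h}$. In case (G) this is $(rh/e)^{r/(2h)}2^{r/h}$, by (6) and (7). In case (IMQ) it is $e^{v_0(r)/h}$, and $\rho_0=1$ on $[-r,r]$. This gives the two formulas.

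The product $\varepsilon_b(h)e^{c_b'/h}$ equals $h^{c_b/h}e^{O(1/h)}$ in case (G) and $e^{-c_b/h}$ in case (IMQ). So Theorem 1(i) implies (1) if $c<c_b$ and $c'>c_b'$. If $c>c_b$ and $c'<c_b'$, take the function of Theorem 1(ii) with $|x|=r$. Both terms on the right of (1) are then exponentially smaller than $|g(x)|$. For $b=0$ the discrete term vanishes, so no condition on $c'$ is needed. ∎

*Proof of Corollary 2.* Apply Theorem 1(i) with $b=0$ and $\mathcal X\subset B_{r_1}$. This gives the upper bound, and it gives (1) for every $c<r/2$.

For the lower bound, let $P\neq0$ vanish on $\partial\mathcal X$, and fix $x\in B_r$ with $P(x)\ne0$. Let $\mathbf e$ be the first coordinate vector, take $b=0$, and choose $\tau\in[\sigma+1,\sigma+2]$ satisfying (10) for $t=|x\cdot\mathbf e|$. Let $X$ be a maximal $h^2/8$-separated subset of $\partial\mathcal X\cup\{x'\in\mathcal X:x'\cdot\mathbf e\in\mathcal T\}$. As above, $h_{X,\mathcal X}\le h$. The function of Lemma 4 vanishes on $X$ and satisfies $|g(x)|\gtrapprox\varepsilon_0(h)=(rh/e)^{r/(2h)}$. ∎

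### 6.2 Domains with a cone condition

*Proof of Theorem 3(ii).* Fix a unit vector $\mathbf e$. After a translation, the extreme values of $x'\cdot\mathbf e$ on $\mathcal X$ are $\pm r$. Choose $x\in\mathcal X$ with $x\cdot\mathbf e=r$.

By the cone condition there is a fixed multiple $h_2$ of $h$ such that the intersection of $\mathcal X$ with any ball of radius $h/2$ centred in $\mathcal X$ contains a ball of radius $h_2$. Use the construction of Section 5.2 with $h_2$ in place of $h$, with $\delta\le h_2$, and with (10) at $t=r$. A maximal $h/2$-separated subset $X$ of $\{x'\in\mathcal X:x'\cdot\mathbf e\in\mathcal T\}$ then has fill distance at most $h$.

Take $P=1$ in Lemma 4. The part of $\mathcal X$ within distance $h^3$ of $x$ has measure at least $ch^{3d}$. Hence

$$\|g\|_K\lessapprox1,\qquad\|g\|_X\lessapprox\varepsilon_b(h_2),\qquad\|g\|_{L_2(\mathcal X)}\gtrapprox\varepsilon_b(h_2)\,e^{J_b(r)/h_2}.$$

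Choose $b$ by setting $\theta=c_1kh_2$, with a small fixed $c_1\le1/r$. For $k\le c/h$ we have $\theta\le1/2$, and so $b\ge r\sqrt3/2$. Then $q_b(u)^2$ is comparable to $u-b$ on $[b,r]$, and

$$J_b(r)=\int_b^r\operatorname{artanh}\frac{q_b(u)}{q_b(r)}\,du\ge\int_b^r\frac{q_b(u)}{q_b(r)}\,du\ge c(r-b)\ge c\theta^2 .$$

Thus $J_b(r)/h_2\ge chk^2$.

We also have $\varepsilon_b(h_2)\ge c\kappa_k$. In case (G), put $k'=c_1rk\le k$. Then (6) gives

$$\varepsilon_b(h_2)\ge\big(r^2/(4ek')\big)^{k'/2}\ge ck^{-k}.$$

In case (IMQ), $\int\rho_b\le CQ\le C\theta$, and $\rho_b\le C\theta$ on $[-r/2,r/2]$. Hence $-v_b(0)\le C\theta\le kh_2$ if $c_1$ is small, and so $\varepsilon_b(h_2)\ge e^{-k}$.

It remains to multiply $g$ by $\kappa_k/\varepsilon_b(h_2)$ and by a fixed power of $h$. ∎

### 6.3 Polynomials

*Proof of Theorem 2.* We use case (G) with $r=1$ and $\theta=kh$, so that $m=k+O(1)$.

For the lower bound, take $\tau,\mathbf e,\varrho$ and $X$ from the proof of Theorem 1(ii). Remove innermost pairs from $Z$ until $m\le k-2$. Only boundedly many pairs are removed, so (16) holds with $b+Ch$ in place of $b$. For $|u|\le b+Ch$ we have $v_b(u)\le v_b(0)+Ch\log(1/h)$. By Lemma 3, the polynomial $P(x')=(\varrho^2-|x'|^2)\Pi(x'\cdot\mathbf e)$, of degree at most $k$, satisfies

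$$\|P\|_X\lessapprox e^{v_b(0)/h},\qquad|P(x)|\gtrapprox e^{v_b(|x|)/h}.$$

For the matching upper bound, take $\tau$ and $Z$ as in Section 5.3. The set $\mathcal T\cap[-1+\delta,1-\delta]$ has more than $1/\delta-2>1/h-4\ge k$ points. We can therefore add boundedly many pairs from it to $Z$ so that $m>k$. Properties (12), (13) and (15) remain valid.

Let $P\ne0$ have degree at most $k$, and put $F=PG$. By (15), $F$ tends to zero at infinity in $\mathbb R^d$ and has exponential type at most $\tau$ on every real line. Changing the sign if necessary, let $F(x^*)=M=\max_{\mathbb R^d}|F|$.

We use the Duffin–Schaeffer inequality [22, §11.4]: a real entire function $\varphi$ of exponential type at most $\tau$, with $|\varphi|\le M$ on $\mathbb R$, satisfies $\varphi'^2+\tau^2\varphi^2\le\tau^2M^2$ on $\mathbb R$. It shows that $\arccos(F/M)$ is $\tau$-Lipschitz on $\mathbb R^d$. If $F$ had a real zero within distance $\delta$ of $x^*$, equality would hold along the segment joining them. Then $F$ would equal $M\cos\tau t$ on the whole line, contradicting its decay.

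By (13), therefore, $x^*\in B_1$. So some $x'\in X$ has $|x'-x^*|\le h$, and

$$M\sin h\le M\cos\tau h\le F(x')\lessapprox e^{-v_b(0)/h}\|P\|_X .$$

Since $|P(x)|\le M/|G(x)|$, the claim follows from (12). The formula for $\sup\Lambda$ follows from (7). ∎

## 7 Proof of the weak error bounds

The reduction of the risk for a linear functional to a modulus of continuity is classical; see Donoho [19]. We include the short argument for spectral filters. Put

$$\Omega_\psi=\sup\{\langle\psi,u\rangle:\ \|u\|\le1,\ |A_nu|\le\nu\}.$$

**Lemma 5.** *For $\lambda=\nu^2$ and every $\psi\in\mathcal H_1$,*

$$0.3\,\Omega_\psi\le\inf_{\hat f}\operatorname{err}(\hat f,\psi)\le\operatorname{err}(\hat f_\lambda,\psi)\le(1+2C_s)\,\Omega_\psi .$$

*Proof.* Let $T=A_n^*A_n$ and $\|f\|\le1$. Then

$$\hat f_\lambda-f=(Ts_\lambda(T)-I)f+\nu s_\lambda(T)A_n^*\mathsf z .$$

By (2), the first term $u$ satisfies $\|u\|\le1+C_s$ and $|A_nu|\le C_s\nu$. Its pairing with $\psi$ is therefore at most $(1+C_s)\Omega_\psi$ in modulus.

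For a unit vector $w\in\mathbb R^n$, let $u_w=\nu s_\lambda(T)A_n^*w$. Since $t\,s_\lambda(t)^2\le C_s^2/\lambda$, we have $\|u_w\|\le C_s$. Also $|A_nu_w|\le C_s\nu$. The pairing of the second term with $\psi$ thus has standard deviation $\sup_w\langle\psi,u_w\rangle\le C_s\Omega_\psi$.

For the lower bound, let $u$ be admissible in the definition of $\Omega_\psi$, and let $p_\pm$ be the densities of the data for $f=\pm u$. Their means differ by at most $2\nu$, so $\int\min(p_+,p_-)\ge\mathbb P(|\mathsf z_1|\ge1)>0.3$. By the triangle inequality, the two risks of any estimator sum to at least $2|\langle\psi,u\rangle|\int\min(p_+,p_-)$. ∎

*Proof of Theorem 4.* If $u$ is admissible for $\Omega_\psi$, then $g=Au$ satisfies $\|g\|_K\le1$ and $\|g\|_X\le\nu$, and $\langle\psi,u\rangle=\int g\,d\alpha$. The upper bounds follow from Lemma 5 and Theorems 1(i) and 3(i). For $\psi\in\Psi_2$ we use $|\alpha|(\mathcal X)\le|\mathcal X|^{1/2}$.

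For the lower bounds, take $X$ and $g$ from Theorem 1(ii) with $|x|=r$, or from Theorem 3(ii). In each case $n\le Ch^{-2d}$ and $\|g\|_X\le\nu$. When $\nu\le\varepsilon_0(h)$, the latter holds because $g|_X=0$. Both $\|g\|_{L_\infty(\mathcal X)}$ and $\|g\|_{L_2(\mathcal X)}$ are $\gtrapprox$ the asserted bound.

Choose $u$ with $Au=g/\sqrt n$ and $\|u\|\le1$. Then $|A_nu|\le\nu$. Apply Lemma 5 with $\psi=\phi_{x'}\in\Psi_1$, where $x'$ maximizes $|g|$ on $\mathcal X$, and with $\psi=A^*g/\|g\|_{L_2(\mathcal X)}\in\Psi_2$. ∎

The same argument, with an arbitrary $x\in B_r$ in Theorem 1(ii), shows that Theorem 4(i) is sharp for each single test function $\phi_x$. This was used in Section 4.2.

**Remark 2.** Taking $u$ proportional to $\psi$ in Lemma 5 gives a lower bound of order $n^{-1/2}$ for fixed $\nu>0$ and $\psi\ne0$, whenever the kernel is bounded. So the rate $n^{-2/3}$ stated for trace class operators in [1, Corollary 1] cannot hold uniformly over $\|f\|\le1$. No estimate from [1] is used in our proofs.

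## 8 Conclusions

For Gaussian and inverse multiquadric kernels on a ball, formula (8) gives, up to powers of $h$, the accuracy guaranteed by a fill distance at every point and every level of data error. The exponents are the same in every dimension, and point sets on parallel hyperplanes and one sphere attain them. Spectral regularization with $\lambda=\nu^2$ achieves the corresponding weak rates without a source condition, and no estimator does better on the worst point sets.

On general domains with a cone condition, the amplification exponent is determined only up to a constant factor. Its exact value remains open, as do the optimal constant $c$ for inverse multiquadrics on cubes and the optimal powers of $h$.

## References

1. S. Guastavino, G. Santin, F. Marchetti, F. Benvenuto, Weak convergence rates for spectral regularization via sampling inequalities, arXiv preprint, December 2025.
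2. H. W. Engl, M. Hanke, A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.
3. R. Tuo, L. Zou, Asymptotic theory for linear functionals of kernel ridge regression, arXiv:2403.04248.
4. T. Wenzel, G. Santin, On the optimal shape parameter for kernel methods: sharp direct and inverse statements, arXiv:2601.14070.
5. W. R. Madych, S. A. Nelson, Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation, *J. Approx. Theory* 70 (1992).
6. C. Rieger, B. Zwicknagl, Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning, *Adv. Comput. Math.* 32 (2010).
7. M. B. Lee, J. Yoon, Sampling inequalities for infinitely smooth radial basis functions and its application to error estimates, *Appl. Math. Lett.* 36 (2014).
8. C. Rieger, B. Zwicknagl, Improved exponential convergence rates by oversampling near the boundary, *Constr. Approx.* 39 (2014).
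9. D. Coppersmith, T. J. Rivlin, The growth of polynomials bounded at equally spaced points, *SIAM J. Math. Anal.* 23 (1992).
10. E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, *Sb. Math.* 187 (1996).
11. E. A. Rakhmanov, Bounds for polynomials with a unit discrete norm, *Ann. of Math.* 165 (2007).
12. R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, *SIAM Rev.* 53 (2011).
13. R. B. Platte, T. A. Driscoll, Polynomials and potential theory for Gaussian radial basis function interpolation, *SIAM J. Numer. Anal.* 43 (2005).
14. R. B. Platte, How fast do radial basis function interpolants of analytic functions converge?, *IMA J. Numer. Anal.* 31 (2011).
15. D. Yarotsky, Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes, *J. Approx. Theory* 166 (2013).
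16. A. Beurling, Local harmonic analysis with some applications to differential operators, in *The Collected Works of Arne Beurling*, Vol. 2, Birkhäuser, 1989.
17. A. Olevskii, A. Ulanovskii, On multi-dimensional sampling and interpolation, *Anal. Math. Phys.* 2 (2012).
18. A. Glazyrin, R. Karasev, A. Polyanskii, Covering by planks and avoiding zeros of polynomial mappings, *Int. Math. Res. Not.* (2023).
19. D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.* 22 (1994).
20. H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.
21. I. Steinwart, D. Hush, C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, *IEEE Trans. Inform. Theory* 52 (2006).
22. R. P. Boas, *Entire Functions*, Academic Press, 1954.
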